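# ReLU Units Match Their Inputs Through the Intersection Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a one-hidden-layer ReLU network is its "extended feature matrix" applied to the residual, so the singular values of this matrix decide which errors gradient descent can see. For inputs uniform on the sphere, Xie, Liang and Song tied these singular values to how evenly the unit weights are spread. For other inputs they suggested, heuristically, that the weights should "match" the data. Is there a best match? If so, can weights chosen after seeing the sample do better?

We answer both questions for every input density in every fixed dimension $d\ge3$. We compute the exact asymptotics of the singular values for an arbitrary weight distribution, and show that a single distribution, up to signs, maximizes them. If the inputs are the directions of uniform points in a symmetric star-shaped set $K$, the best weights are the directions of uniform points in the intersection body of $K$. Among the first $o(m)$ cutoffs, where $m$ is the sample size, no network of any width has an asymptotically heavier spectral tail, however it is trained. As a consequence we obtain the exact asymptotic Kolmogorov width of half-spaces under any density. The smallest singular value behaves differently: there, adapting the weights to the sample changes the exponent.

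## 1 Introduction

A ReLU network with one hidden layer computes
$$
f(x)=\sum_{i=1}^n v_i\max\{0,w_i^\top x\},\qquad v_i\in\{\pm1\}.
$$
On inputs $x_1,\dots,x_m$, the gradient of the empirical loss with respect to $W=(w_1,\dots,w_n)$ is $Dr$. Here $r$ is the vector of residuals, and $D\in\mathbb R^{nd\times m}$ is the *extended feature matrix*, with blocks $v_i\,\mathbb I[w_i^\top x_l>0]\,x_l$. A small gradient forces the residual to be small only along the directions in which $D$ is large.

Xie, Liang and Song [1] studied $D$ for inputs uniform on the sphere, and measured the diversity of the units by their discrepancy from the uniform distribution. In their Section 8.4 they observe that other inputs call for a "matching" weight distribution to keep the spectrum from decaying fast. They propose two recipes. One is to spread the weights uniformly over the hyperplanes that cut the support. The other is to superpose such distributions over small pieces of the input distribution. Neither comes with an optimality claim. Which weights are actually best for given inputs, and how much is lost by using others?

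In this paper we solve this optimization problem. If the inputs have an even density $p$ on the sphere, the best weight density is
$$
q^*(w)\ \propto\ \Big(\int_{x\perp w}p(x)^{(d-1)/d}\,dx\Big)^{d}.
$$
More specifically:

- We show that $s_k(D)^2\sim nm\,\kappa\,k^{-d/(d-1)}$ throughout the range $1\ll k\ll\min(n,m)$, with an explicit constant $\kappa$. No regularity is required of the input density, and the weight distribution is arbitrary.
- We show that $q^*$ maximizes $\kappa$, and that the maximum is determined by the volume of an intersection body. Uniform weights and the superposition recipe can both lose an unbounded factor.
- We show that $q^*$ is also optimal among data-dependent weights, as measured by the spectral tail, and that all asymptotically optimal weights converge to it.
- For the smallest singular value, we show that the best weights achieve $s_m(D)^2/n=m^{-2/d+o(1)}$ when the input density is bounded. Weights independent of the sample achieve at most order $m^{-2/(d-1)}$.

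## 2 Related work

The kernel of [1] is the first-layer part of what is now called the neural tangent kernel [2]. When inputs and weights are both uniform, spherical harmonics give its spectrum [1, 3]. Basri et al. [4] found the spectrum for piecewise constant input densities on the circle. Li et al. [5] determined the order of decay on general domains, and Zhao et al. [6] described how the eigenvalues split under a perturbation of the uniform distribution on $\mathbb S^2$. These works keep the weight distribution fixed. For our question the order of decay is not enough, since the order is the same for all positive weight densities.

Jin and Montúfar [7] showed that the weight density enters the implicit bias of a wide network through the Radon transform. Leverage score sampling [8] also adapts the weights to the inputs, but it reweights the features so that the kernel stays the same. Bolager et al. [9] build weights from pairs of data points. To our knowledge, the weight distribution that maximizes the spectrum has not been identified.

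Siegel and Xu [10] determined the order of the Kolmogorov widths of shallow network dictionaries, including half-spaces. On the uniform sphere, rotation invariance relates these widths to spectral tails [11]. We obtain the constant for half-spaces with no symmetry assumption. Karhadkar et al. [12] bounded the smallest eigenvalue for Gaussian weights in any dimension, using the hemispherical transform and close pairs of inputs. We use both ideas in Appendix B.

Our main tools are classical. They are the Weyl law of Birman and Solomyak [13, 14], Haussler's packing lemma [15, 16], and Busemann's intersection inequality [17] in the functional form of Christ [18]. Intersection bodies were introduced by Lutwak [19].

## 3 Problem setting and preliminaries

Fix $d\ge3$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $A$ be its uniform probability measure, and let $H_z=\{y\in\mathbb S:z^\top y>0\}$. Write $\omega$ and $\omega'$ for the areas of $\mathbb S^{d-1}$ and $\mathbb S^{d-2}$, and put
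$$
\alpha=\frac{d-1}{d},\qquad \delta_k=k^{-1/(d-1)}.
$$
Constants $c,C$ depend only on $d$ unless stated otherwise. For a measure $\nu$, we write $\bar\nu$ for its symmetrization under $z\mapsto-z$. The distance $\|\nu-\nu'\|$ is the total mass of $|\nu-\nu'|$.

The inputs are i.i.d. from a distribution $P$ that has a density with respect to $A$. A weight distribution $\mu$ is any probability measure on $\mathbb S$. We write $p$ for the density of $\bar P$, and $q$ for the density of the absolutely continuous part of $\bar\mu$.

### 3.1 Spectrum of the extended feature matrix

Let $\Psi(w,x)=\mathbb I[w^\top x>0]\,e(x)$ with $e(x)=x$. Everything we prove about the quantities $\gamma_k$ and $\tau_k$ below also holds, with the same proof, for the scalar choice $e(x)=1$.

Let $B:L^2(P)\to L^2(\mu;\mathbb R^d)$ be the integral operator with kernel $\Psi$. Then $B^*B$ has kernel
$$
g_\mu(x,y)=\mu(H_x\cap H_y)\,e(x)^\top e(y),
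$$
which is the activation kernel of [1] when $\mu=A$. Denote its eigenvalues by $\gamma_1(P,\mu)\ge\gamma_2(P,\mu)\ge\cdots$, and its *tails* by $\tau_k=\sum_{j>k}\gamma_j$.

These definitions make sense for any two probability measures. Let $P_m$ and $\mu_W$ be the empirical measures of the inputs and of the normalized weights, which we assume are nonzero. Then
$$
\gamma_k(P_m,\mu_W)=\frac{s_k(D)^2}{nm}.
$$
Thus $nm\,\tau_k(P_m,\mu_W)$ is the least value of $\mathbb E\|Dr\|^2$ for a standard Gaussian residual in a subspace of codimension $k$. It is the gradient signal that is sure to remain once any $k$ directions have been fitted.

For a positive trace class operator $T$, the tail is
$$
\tau_k(T)=\min_\Pi\operatorname{tr}\big((I-\Pi)T\big), \tag{1}
$$
where $\Pi$ ranges over orthogonal projections of rank at most $k$. Hence $\tau_k$ is monotone, concave and 1-Lipschitz in trace norm, and $\tau_{k+j}(T+T')\le\tau_k(T)+\tau_j(T')$. Also, $\tau_k(B^*B)^{1/2}$ is the Hilbert–Schmidt distance from $B$ to the operators of rank at most $k$.

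### 3.2 Intersection body

Let $\mathcal R\phi(w)$ be the average of $\phi$ over $\mathbb S\cap w^\perp$. Define
$$
\rho=\mathcal R(p^\alpha),\qquad V(P)=\int\rho^d\,dA,\qquad q^*=\frac{\rho^d}{V(P)},\qquad \mu^*=q^*A .
$$
To see the geometry, let $K=\{tx:x\in\mathbb S,\ 0\le t\le p(x)^{1/d}\}$. This set has the volume of the unit ball, and the direction of a uniform point of $K$ has law $\bar P$. The *intersection body* $IK$ is the star-shaped set whose radius in direction $w$ is $\operatorname{vol}_{d-1}(K\cap w^\perp)$, a constant multiple of $\rho(w)$. So $\mu^*$ is the law of the direction of a uniform point of $IK$. The number $V(P)$ is the volume of $IK$ divided by its value when $K$ is the ball.

We also use the affine coordinates
$$
x=\frac{(1,u)}{\sqrt{1+|u|^2}},\qquad w=\frac{(-b,\theta)}{\sqrt{1+b^2}},\qquad u\in\mathbb R^{d-1},\ \theta\in\mathbb S^{d-2},\ b\in\mathbb R .
$$
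The unit $w$ is active when $\theta^\top u>b$, so our setting includes networks with biases on $\mathbb R^{d-1}$. The density $2p$ on the upper hemisphere and the density $q$ on $\mathbb S$ become
$$
F(u)=\frac{2p(x)}{\omega(1+|u|^2)^{d/2}},\qquad h(\theta,b)=\frac{q(w)}{\omega(1+b^2)^{d/2}}. \tag{2}
$$
Since $w^\top x=(\theta^\top u-b)/\sqrt{(1+|u|^2)(1+b^2)}$, a change of variables gives
$$
\rho^d\,dA=\frac{2\omega^{d-2}}{\omega'^{\,d}}\Big(\int_{\theta^\top u=b}F^\alpha\Big)^d\,d\theta\,db. \tag{3}
$$

By [18, Theorems 1.1 and 1.2], the integral of (3) over probability densities $F$ is largest exactly when $F\propto(1+|\phi(u)|^2)^{-d/2}$ for an invertible affine map $\phi$. These densities correspond to the directions of nondegenerate centered Gaussians, and they include $p=1$. This gives *Busemann's inequality*:
$$
0<V(P)\le1,\ \text{ with }V(P)=1\text{ iff }\bar P\text{ is the law of the direction of a centered Gaussian.} \tag{4}
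$$

## 4 Main results

Let $(x,w)$ be a uniformly random pair of orthogonal unit vectors, and define
$$
\kappa(P,\mu)=c_d\Big(\mathbb E_{x\perp w}\big[p(x)^\alpha q(w)^\alpha\big]\Big)^{1/\alpha},
\qquad
c_d=\frac{\omega'}{\pi(d-1)\,\omega}\,\big((d-1)!\big)^{-1/(d-1)} .
$$

**Theorem 1 (Exact spectrum).** *For every $\mu$, we have $k^{d/(d-1)}\gamma_k(P,\mu)\to\kappa(P,\mu)$. If the weights are i.i.d. from $\mu$, and $k\to\infty$ with $k/\min(n,m)\to0$, then*
$$
\frac{k^{d/(d-1)}\,s_k(D)^2}{nm}\ \longrightarrow\ \kappa(P,\mu)\quad\text{in probability.}
$$

**Theorem 2 (Matching distribution).** *Let $\kappa^*(P)=c_d\,V(P)^{1/(d-1)}$. For every $\mu$,*
$$
\kappa(P,\mu)=\kappa^*(P)\Big(\int(q^*)^{1/d}q^{\alpha}\,dA\Big)^{1/\alpha}\ \le\ \kappa^*(P)\ \le\ c_d .
$$
*The first inequality is an equality if and only if $\bar\mu=\mu^*$. The second is an equality if and only if $\bar P$ is the law of the direction of a centered Gaussian.*

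**Remark 1.** No weight distribution improves the exponent $d/(d-1)$, so matching is a question about the constant. The logarithm of the factor lost by using $\mu$ is exactly the Rényi divergence of order $1/d$ of $\mu^*$ from $\bar\mu$. The singular part of $\mu$ contributes nothing.

Theorem 2 compares fixed distributions. A trained network is less constrained: its weights may depend on the sample, and may be arranged on a scale tuned to $k$. Our main result is that this freedom does not increase the tail.

**Theorem 3 (Main).** *Let $k\to\infty$ with $k/m\to0$. Then*
$$
\sup_{n,\,W}\ \frac{k^{1/(d-1)}}{nm}\sum_{j>k}s_j(D)^2\ \longrightarrow\ (d-1)\,\kappa^*(P)\quad\text{in probability.}
$$
*Weights drawn i.i.d. from $\mu^*$ attain this limit whenever $n/k\to\infty$. Conversely, if any weights $W$, possibly depending on the sample, attain it in probability, then $\bar\mu_W\to\mu^*$ weakly in probability.*

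**Remark 2.** By the converse, the diversity of the units should be measured against $\mu^*$. For uniform inputs $\mu^*=A$, so the reference measure used in [1] is the optimal one.

The same constant solves an approximation problem. The Kolmogorov width of half-spaces is
$$
d_k(P)=\inf_{\dim U\le k}\ \sup_w\ \operatorname{dist}_{L^2(P)}(\mathbb I_{H_w},U).
$$

**Corollary 4 (Width of half-spaces).** *As $k\to\infty$, $\ d_k(P)^2\sim(d-1)\,\kappa^*(P)\,k^{-1/(d-1)}$.*

Through (2) and (3), this covers affine half-spaces under any density on $\mathbb R^{d-1}$.

Extrapolating Theorem 1 to $k=m$ would suggest that $s_m(D)^2/n$ has order $m^{-1/(d-1)}$. That is false, and at this end of the spectrum it does help to see the sample.

**Theorem 5 (Smallest singular value).** *Suppose $p$ is bounded.*

*(a) If $W$ is independent of the inputs, then $s_m(D)^2/n=O(m^{-2/(d-1)})$ in probability.*

*(b) There are $c,C>0$ depending on $P$ such that, with probability tending to one,*
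$$
c\,m^{-2/d}\ \le\ \sup_{n,\,W}\frac{s_m(D)^2}{n}\ \le\ C\,(\log m)^{1/d}\,m^{-2/d}.
$$

## 5 Analysis roadmap

The key technical fact is that the normalized tail $\tau_k/\delta_k$ depends on the two measures in a way that is stable uniformly in $k$. In the next three lemmas both measures are arbitrary, and in particular they may be empirical.

**Lemma 6 (Universal decay).** *For all $P,\mu$ and $k\ge1$, we have $\tau_k\le C\delta_k$ and $\gamma_k\le C\delta_k/k$. In particular,*
$$
0\le\tau_k-\tau_{k+j}\le C(j/k)\,\delta_k. \tag{5}
$$

**Lemma 7 (Stability).** *For every $\epsilon>0$ there is $M=M(\epsilon,d)$ such that the following holds for $k\ge M$. Fix either argument of $\tau_k$, and write $\tau_k(\nu)$ as a function of the other.*

*(a) $|\tau_k(\nu)-\tau_k(\nu')|\le(2\epsilon+M\|\nu-\nu'\|)\,\delta_k$.*

*(b) If $\nu_N$ is the empirical measure of $N\ge M^3k/\epsilon^2$ independent samples from $\nu$, then*
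$$
\Pr\big[|\tau_k(\nu_N)-\tau_k(\nu)|>4\epsilon\delta_k\big]\le e^{-\epsilon^2N/(2M^2)}.
$$

**Lemma 8 (Uniform sampling).** *If $k\to\infty$ and $k/m\to0$, then*
$$
\sup_\mu|\tau_k(P_m,\mu)-\tau_k(P,\mu)|/\delta_k\to0\quad\text{in probability.}
$$

**Intuition.** The feature of a unit $w$ jumps across $w^\perp$ and is smooth elsewhere. Near a point $x$, a fast oscillation in a direction $w\perp x$ can therefore be produced only by units close to $\pm w$. At frequency $t$, its eigenvalue is proportional to $p(x)q(w)t^{-d}$. Counting these oscillations in $d-1$ dimensions gives the average of $(pq)^\alpha$, and Hölder's inequality then identifies $q^*$.

Arbitrary weights need another idea, because $\mu_W$ has no density. A small rotation of the weights is equivalent to a small rotation of the inputs, so it hardly changes the tail. Averaging over such rotations can only increase the tail, by concavity, and it produces a density.

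**Outline.** Section 6 proves Theorem 1. Section 7 proves Theorems 2 and 3 and Corollary 4. Lemmas 6–8 are proved in Appendix A, and Theorem 5 in Appendix B.

## 6 Computing the spectrum

Theorem 1 follows from its population version for tails.

**Lemma 9.** *For every $\mu$, we have $\tau_k(P,\mu)/\delta_k\to(d-1)\kappa(P,\mu)$.*

*Proof of Theorem 1.* Since the eigenvalues decrease,
$$
\frac{\tau_k-\tau_{k+j}}{j}\le\gamma_k\le\frac{\tau_{k-j}-\tau_k}{j}.
$$
Take $j=\lceil\eta k\rceil$, apply Lemma 9, and let $\eta\to0$. This proves the first claim. By Lemmas 8 and 7(b), $\tau_k(P_m,\mu_W)=\tau_k(P,\mu)+o(\delta_k)$ in probability, and the same holds at the indices $k\pm j$. The second claim follows from the same two inequalities. ∎

### 6.1 Proof of Lemma 9 for smooth densities

We first remove the signs. Since $P$ has a density,
$$
\Psi(w,x)=\tfrac12e(x)+\tfrac12\operatorname{sgn}(w^\top x)\,e(x)
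$$
almost everywhere for $\mu\otimes P$. The first term has rank at most $d$. The second only changes sign when $w$ or $x$ is negated, so its singular values depend only on $\bar P$ and $\bar\mu$. By (5),
$$
\tau_k(P,\mu)=\tau_k(\bar P,\bar\mu)+O(\delta_k/k).
$$
We may therefore assume that $\mu$ is symmetric and that $P$ has density $2p$ on the upper hemisphere.

Assume for now that $\mu=qA$ with $q$ smooth, and that $\sqrt F$ in (2) is smooth with compact support. By symmetry $\mu(H_x)=1/2$, so
$$
g_\mu(x,x')=\tfrac12\big(1-\mu(H_x\triangle H_{x'})\big)\,e(x)^\top e(x').
$$
A unit separates $u$ from $u'$ when $b$ lies between $\theta^\top u$ and $\theta^\top u'$. Hence
$$
\mu(H_x\triangle H_{x'})=\int_{\mathbb S^{d-2}}|\theta^\top(u-u')|\,a(\theta,u,u')\,d\theta,
\qquad
a=\int_0^1h\big(\theta,\theta^\top(tu+(1-t)u')\big)\,dt .
$$
The function $a$ is smooth and even in $\theta$. The identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)\,t^{-2}dt$ and polar coordinates give
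$$
-\tfrac12\mu(H_x\triangle H_{x'})=\frac1\pi\int_{\mathbb R^{d-1}}\big(\cos\xi^\top(u-u')-1\big)\,|\xi|^{-d}\,a(\xi/|\xi|,u,u')\,d\xi .
$$
Split this integral with a smooth radial cutoff. The part near $\xi=0$ is smooth in $(u,u')$, and so is the contribution of the term $-1$ away from $\xi=0$. In what remains, evenness lets us replace the cosine by $e^{i\xi^\top(u-u')}$.

The nonzero eigenvalues of $B^*B$ are those of the kernel $\sqrt{F(u)}\,g_\mu\sqrt{F(u')}$ on $L^2(du)$. This kernel has compact support, so we may regard it as a kernel on a flat torus. By the last display it defines a classical pseudodifferential operator of order $-d$, with principal symbol
$$
\varsigma(u,\xi)=\frac{(2\pi)^{d-1}}{\pi}\,F(u)\,h(\theta,\theta^\top u)\,|\xi|^{-d},\qquad\theta=\xi/|\xi| .
$$
The Birman–Solomyak theorem ([13]; see [14, (1.6)]) applies to any positive semidefinite classical operator of order $-d$ on a closed manifold of dimension $d-1$. It does not require ellipticity. It states that
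$$
\lim_{k\to\infty} k^{1/\alpha}\gamma_k=\Big[\frac{(2\pi)^{1-d}}{d-1}\iint\varsigma(u,\theta)^\alpha\,du\,d\theta\Big]^{1/\alpha}. \tag{6}
$$

To evaluate the integral, set $b=\theta^\top u$. By (2),
$$
(Fh)^\alpha\,du\,d\theta=(2/\omega^2)^\alpha\,(pq)^\alpha\cdot\big[(1+|u|^2)(1+b^2)\big]^{-(d-1)/2}\,du\,d\theta .
$$
The measure after the dot is $\delta(w^\top x)\,dx\,dw$ in affine coordinates, where $\delta$ is the Dirac mass and $dx,dw$ are surface measures. This is the invariant measure on orthogonal pairs with $x$ in the upper hemisphere, and its mass is $\omega\omega'/2$. Using $\omega\omega'=2(2\pi)^{d-1}/(d-2)!$, the bracket in (6) equals
$$
\frac1{(d-1)!}\Big(\frac{(d-2)!\,\omega'}{\pi\omega}\Big)^{\alpha}\,\mathbb E_{x\perp w}[p^\alpha q^\alpha]=\kappa(P,\mu)^\alpha .
$$
Summing $\gamma_j=(\kappa+o(1))\,j^{-d/(d-1)}$ over $j>k$ proves the lemma in this case.

### 6.2 Removing the regularity assumptions

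For even nonnegative $p$ and $q$, Hölder's inequality and (4) give
$$
\mathbb E_{x\perp w}[p^\alpha q^\alpha]\le\|p\|_1^\alpha\|q\|_1^\alpha.
$$
Since $|s^\alpha-t^\alpha|\le|s-t|^\alpha$, it follows that $\kappa$ is continuous in $(p,q)\in L^1\times L^1$. The densities treated in Section 6.1 are dense. Lemma 7(a) therefore extends the result to all $P$ and all absolutely continuous $\mu$.

It remains to allow a singular part. By the same approximation we may assume that $p$ is bounded, so that $P(H_w\triangle H_{w'})\le C\|p\|_\infty|w-w'|$.

Let $\nu$ be supported on a compact set $Z$ with $A(Z)=0$. The area of the $t$-neighborhood of $Z$ tends to zero with $t$. Hence $Z$ can be covered by $N$ caps of radius $o(\delta_N)$. Moving each $w$ to the center of its cap gives an operator of rank at most $dN$, at squared Hilbert–Schmidt distance $o(\delta_N)$ from $B$. Thus $\tau_k(P,\nu)=o(\delta_k)$. By inner regularity and Lemma 7(a), the same holds for every singular $\nu$.

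Finally, write $\mu=(1-t)\mu_a+t\nu$ with $\mu_a$ absolutely continuous and $\nu$ singular. By (1),
$$
(1-t)\tau_k(P,\mu_a)\le\tau_k(P,\mu)\le(1-t)\tau_{k-j}(P,\mu_a)+t\,\tau_j(P,\nu).
$$
Take $j=\lceil\eta k\rceil$, let $k\to\infty$, and then let $\eta\to0$. Since $\kappa(P,\mu)=(1-t)\kappa(P,\mu_a)$, Lemma 9 follows. ∎

## 7 Final bound over all weights

*Proof of Theorem 2.* Conditioning on $w$ gives
$$
\mathbb E_{x\perp w}[p^\alpha q^\alpha]=\int\rho\,q^\alpha\,dA=V(P)^{1/d}\int(q^*)^{1/d}q^\alpha\,dA,
$$
which is the stated formula. The arithmetic–geometric mean inequality gives $(q^*)^{1/d}q^\alpha\le\frac2d\sqrt{q^*q}+(1-\frac2d)q$. Integrating and using $\int q\,dA\le1$, we get
$$
1-\int(q^*)^{1/d}q^\alpha\,dA\ \ge\ \frac1d\int\big(\sqrt{q^*}-\sqrt q\big)^2dA. \tag{7}
$$
This proves the first inequality and its equality case. The second inequality is (4). ∎

For Theorem 3 we must let the weight distribution vary with $k$.

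**Lemma 10.** *Let $k_i\to\infty$, and let $\mu_i$ be any probability measures. Then*
$$
\limsup_i\ \tau_{k_i}(P,\mu_i)/\delta_{k_i}\le(d-1)\kappa^*(P).
$$
*If the ratio converges to this bound, then $\bar\mu_i\to\mu^*$ weakly.*

*Proof.* By compactness, it suffices to treat a subsequence along which $\mu_i\to\mu$ weakly and the ratio tends to a limit $L$.

Let $O$ be a random rotation that has a continuous density with respect to Haar measure and lies within distance $t$ of the identity. For a probability measure $\nu$, put $\nu^t=\mathbb E[O_*\nu]$. The density of $\nu^t$ has the form $\int\chi_t(w,z)\,d\nu(z)$ with $\chi_t$ continuous. So for fixed $t$ we have $\|\mu_i^t-\mu^t\|\to0$.

Rotating both measures leaves the spectrum unchanged, so $\tau_k(P,O_*\nu)=\tau_k(O^{-1}_*P,\nu)$. Since $P$ has a density, $\|O^{-1}_*P-P\|\to0$ as $O\to I$. Fix $\epsilon>0$. For all small $t$, all large $k$ and every $\nu$, concavity and Lemma 7(a) give
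$$
\tau_k(P,\nu^t)\ \ge\ \mathbb E\,\tau_k(P,O_*\nu)\ \ge\ \tau_k(P,\nu)-3\epsilon\delta_k .
$$
Take $\nu=\mu_i$ and $k=k_i$, and let $i\to\infty$. By Lemmas 7(a) and 9,
$$
(d-1)\,\kappa(P,\mu^t)\ge L-3\epsilon .
$$
Theorem 2 now gives $L\le(d-1)\kappa^*$. If equality holds, then $\kappa(P,\mu^t)\to\kappa^*$ as $t\to0$. By (7), the symmetrization of $\mu^t$ then converges to $\mu^*$. It also converges weakly to $\bar\mu$, so $\bar\mu=\mu^*$. ∎

*Proof of Theorem 3.* The quantity inside the supremum is $\tau_k(P_m,\mu_W)/\delta_k$. By Lemma 8 we may replace $P_m$ by $P$, uniformly in $W$. Lemma 10 gives the upper bound. Applied along almost surely convergent subsequences, it also gives the converse statement. Lemmas 7(b) and 9 show that i.i.d. weights from $\mu^*$ attain the bound. ∎

*Proof of Corollary 4.* Take $e=1$. A supremum is at least an average, so $d_k^2\ge\tau_k(P,\mu^*)$. Lemma 9 then gives the lower bound.

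For the upper bound we use the rank reduction argument of fair principal component analysis [20]. Fix an integer $R$ and put $N=Rk$. By (8) in Appendix A, there are indicators $\psi_1,\dots,\psi_N$ of hemispheres such that every $\mathbb I_{H_w}$ is within squared distance $C\delta_R\delta_k$ of one of them.

Consider symmetric operators $Q$ on their span with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le k$. By (1) and the minimax theorem, one of them satisfies
$$
\langle\psi_a,(I-Q)\psi_a\rangle\le\sup_\mu\tau_k(P,\mu)\qquad\text{for all }a .
$$
Replace it by an extreme point of the set of operators between $0$ and $I$ that have the same trace and the same values $\langle\psi_a,Q\psi_a\rangle$.

Suppose this $Q$ has $s$ eigenvalues in $(0,1)$. If $s(s+1)/2>N+1$, some nonzero symmetric perturbation on the span of the corresponding eigenvectors preserves all $N+1$ constraints, which contradicts extremality. So $s\le\sqrt{2N+2}$. The projection onto the range of $Q$ dominates $Q$ and has rank at most $k+s$. Therefore
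$$
d_{k+\lceil\sqrt{2Rk+2}\rceil}(P)\le\Big(\sup_\mu\tau_k(P,\mu)\Big)^{1/2}+(C\delta_R\delta_k)^{1/2}.
$$
Apply Lemma 10 as $k\to\infty$, and then let $R\to\infty$. ∎

## 8 Discussions

We work out three examples and compare $\mu^*$ with the recipes of [1].

### 8.1 Gaussian inputs

If $P$ is the law of the direction of $N(0,\Sigma)$, then $K$ is an ellipsoid and $\rho(w)\propto(w^\top\Sigma w)^{-1/2}$. So $\mu^*$ is the law of the direction of $N(0,\Sigma^{-1})$, and $\kappa^*=c_d$ for every $\Sigma$. Matching removes the whole asymptotic cost of anisotropy.

In the limit of small pieces, the superposition recipe draws $x\sim P$ and then a uniform $w\perp x$. Take $\Sigma=\operatorname{diag}(\epsilon^2,1,\dots,1)$ and let $\epsilon\to0$. Then $\mu^*$ concentrates at $\pm e_1$, while the superposition $\mu$ converges weakly to a measure without atoms. For a pair $Z$ of small closed caps around $\pm e_1$, Hölder's inequality gives
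$$
\int(q^*)^{1/d}q^\alpha\,dA\le\mu(Z)^\alpha+\mu^*(Z^c)^{1/d}.
$$
Letting $\epsilon\to0$ and then shrinking the caps shows that $\kappa(P,\mu)/\kappa^*\to0$. The same argument applies to $\mu=A$.

### 8.2 The positive orthant

Let $P$ be uniform on the positive orthant $E$ of the sphere, the example tested in [1]. Then $q^*(w)\propto\operatorname{area}(E\cap w^\perp)^d$. The uniform distribution on the hyperplanes that cut $E$ thus has the right support but the wrong density. It improves on $\kappa(P,A)=c_d/2$ only by the factor $(1-2^{1-d})^{-1}$. The gain from $\mu^*$ is less than 2 by Theorem 2, but it does not vanish with the dimension:
$$
\liminf_{d\to\infty}\frac{\kappa^*(P)}{\kappa(P,A)}\ge\Big(1-\frac2\pi\Big)^{-1/2}>1.65 .
$$

To see this, note that $p^\alpha$ is a multiple of $p$ and that $\|\mathcal Rp\|_1=1$. The ratio is therefore $\|\mathcal Rp\|_d^{1/\alpha}$. Moreover, $\mathcal Rp(w)$ is $\sqrt{2\pi}$ times the density at $0$ of $w^\top X$, where $X$ has independent half-normal coordinates.

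The set where $|\sum_jw_j|\le1/d$ and $\max_j|w_j|\le d^{-1/4}$ has area at least an absolute constant times $1/d$, for large $d$. Along any sequence of points $w$ from these sets, $w^\top X$ converges in law to $N(0,1-2/\pi)$ by Lindeberg's theorem. The laws are log-concave, so their densities at $0$ converge as well [21, Proposition 2]. Since $d^{-1/d}\to1$, the claim follows.

### 8.3 Convex domains in the plane

Let $d=3$, and let $u$ be uniform on a convex body $\Omega\subset\mathbb R^2$. If $\ell(\theta,b)$ denotes chord length, (3) becomes $\pi^{-2}|\Omega|^{-2}\ell^3\,d\theta\,db$. By Crofton's chord formula, $\ell^3\,d\theta\,db/(6|\Omega|^2)$ is the law of the oriented line through two independent uniform points of $\Omega$.

So the optimal rule is to *put the boundary of each unit through two random inputs*. We also get $V=6/\pi^2$ for every convex shape. Since $c_3=1/(4\sqrt2\,\pi)$, the width of half-planes on any such domain satisfies
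$$
d_k^2\sim\frac{\sqrt3}{2\pi^2}\,k^{-1/2}.
$$

## 9 Conclusion

Every input density has a matching weight distribution, unique up to signs, and it is given by an intersection body. The volume of that body determines the heaviest spectral tail that any choice of weights can produce, as well as the Kolmogorov width of half-spaces.

The results are asymptotic in fixed dimension, and we give no rate of convergence. They concern the extended feature matrix, and do not say which weights gradient descent finds or how well those weights generalize. We do not claim that $\mu^*$ optimizes the constant in Theorem 5(a), and a factor $(\log m)^{1/d}$ remains open in Theorem 5(b).

## Appendix A. Stability of the tail: Proofs of Lemmas 6–8

The packing lemma ([15]; [16, Lemma 5.14]) concerns a set system that cuts $O(t^{d-1})$ subsets out of any $t$ points. It says that, for the uniform measure on a finite set, a subfamily whose pairwise symmetric differences exceed $\epsilon$ has $O(\epsilon^{1-d})$ members. By sampling, the same bound holds for any probability measure.

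Hemispheres satisfy the hypothesis. Taking a maximal separated family, we obtain for every $\nu$ and $N$ a measurable map $\lambda:\mathbb S\to\mathbb S$ with at most $N$ values such that
$$
\nu(H_z\triangle H_{\lambda(z)})\le C\delta_N\qquad\text{for all }z. \tag{8}
$$

*Proof of Lemma 6.* Write $BB^*=\int T_x\,dP(x)$ and $B^*B=\int T_w\,d\mu(w)$, where
$$
T_x=\Psi(\cdot,x)\otimes\Psi(\cdot,x),\qquad T_w=\sum_{a}\Psi_a(w,\cdot)\otimes\Psi_a(w,\cdot),
$$
and $\Psi_a$ are the coordinates of $\Psi$. The first family depends only on $\mu$, and the second only on $P$. We claim that for either family and every $j\ge1$, some projection $\Pi_j$ of rank at most $j$ satisfies
$$
\operatorname{tr}\big((I-\Pi_j)T_z\big)\le C\delta_j\qquad\text{for all }z. \tag{9}
$$
For $j<d$, take $\Pi_j=0$. Otherwise let $N=\lfloor j/d\rfloor$. For the first family, apply (8) to $\mu$ and project onto the span of the functions $\mathbb I_{H_{\lambda(x)}}\,y$ with $y\in\mathbb R^d$. For the second, apply (8) to $P$ and project onto the span of the functions $\Psi_a(\lambda(w),\cdot)$. In both cases (9) follows from (8), because $|e(x)|=1$.

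Integrating (9) gives $\tau_k\le C\delta_k$. The bound on $\gamma_k$ follows from $k\gamma_{2k}\le\tau_k$ and $\gamma_1\le1$. ∎

*Proof of Lemma 7.* Let $T_z$ be the family indexed by the variable that is not fixed, and put $T(\nu)=\int T_z\,d\nu$. For small $\eta>0$ and $k\ge1/\eta$, let $j=\lceil\eta k\rceil$ and $J=\lceil k/\eta\rceil$. Let $U$ be the range of $\Pi_j$, and let $U'$ be the sum of the ranges of $\Pi_j$ and $\Pi_J$. Let $S_z$ be the compression of $T_z$ to $U'\cap U^\perp$, and put $S(\nu)=\int S_z\,d\nu$.

By (1) and (9), compressing $T(\nu)$ to $U'$ lowers any tail by at most $C\delta_J$. Removing $U$ then shifts the eigenvalue indices by at most $j$, by interlacing. Together with (5), this gives
$$
\tau_k(T(\nu))\ge\tau_k(S(\nu))\ge\tau_{k+j}(T(\nu))-C\delta_J\ge\tau_k(T(\nu))-C\big(\eta+\eta^{1/(d-1)}\big)\delta_k .
$$
Choose $\eta$ so that the last error is at most $\epsilon\delta_k$. For a suitable $M=M(\epsilon,d)$, the operators $S_z$ act on a space of dimension at most $Mk$, and $\operatorname{tr}S_z\le M\delta_k$ by (9).

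Part (a) now follows from $\|S(\nu)-S(\nu')\|_1\le M\delta_k\|\nu-\nu'\|$.

For (b), let $Z=\|S(\nu_N)-S(\nu)\|_1$. Comparing the trace norm with the Hilbert–Schmidt norm gives
$$
\mathbb EZ\le\sqrt{Mk}\cdot M\delta_k/\sqrt N\le\epsilon\delta_k.
$$
Changing one sample changes $Z$ by at most $2M\delta_k/N$. McDiarmid's inequality gives $\Pr[Z>2\epsilon\delta_k]\le e^{-\epsilon^2N/(2M^2)}$, and (b) follows. ∎

*Proof of Lemma 8.* Fix an integer $R$, and take the map $\lambda$ of (8) for $\nu=P$ and $N=Rk$. The sets $H_w\triangle H_{w'}$ form a VC class, so $P_m$ and $P$ differ on them by $O(m^{-1/2})$ in probability, uniformly. This is $o(\delta_k)$, because $d\ge3$ and $k=o(m)$. So with probability tending to one, both measures give mass at most $C\delta_R\delta_k$ to every set $H_w\triangle H_{\lambda(w)}$.

On this event, replace $\Psi(w,x)$ by $\Psi(\lambda(w),x)$. For every $\mu$ and for either input measure, this moves $B$ by at most $(C\delta_R\delta_k)^{1/2}$ in Hilbert–Schmidt norm. By Lemma 6, replacing $\mu$ by $\lambda_*\mu$ therefore changes both tails by at most $C\delta_R^{1/2}\delta_k$.

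It remains to treat measures supported on the at most $Rk$ values of $\lambda$. Fix $\epsilon$, and take $M$ from Lemma 7. These measures have an $(\epsilon/M)$-net in $\|\cdot\|$ of size at most $(3M/\epsilon)^{Rk}=e^{o(m)}$, and the net does not depend on the sample. Apply Lemma 7(b) in the input variable at each point of the net, and take a union bound. Then apply Lemma 7(a) in the weight variable, for both $P$ and $P_m$. With probability tending to one,
$$
\sup_\mu|\tau_k(P_m,\mu)-\tau_k(P,\mu)|\le\big(10\epsilon+C\delta_R^{1/2}\big)\delta_k .
$$
Let $\epsilon\to0$ and $R\to\infty$. ∎

## Appendix B. The smallest singular value: Proof of Theorem 5

In this appendix constants may depend on $\|p\|_\infty$. Let $G_\mu=[g_\mu(x_l,x_{l'})]$, so that $s_m(D)^2/n=\lambda_{\min}(G_{\mu_W})$ and
$$
r^\top G_\mu r=\int\Big|\sum_lr_l\Psi(w,x_l)\Big|^2d\mu(w).
$$
Testing on the difference of two coordinate vectors gives, for $l\ne l'$,
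$$
\lambda_{\min}(G_\mu)\le\mu(H_{x_l}\triangle H_{x_{l'}})+|x_l-x_{l'}|^2. \tag{10}
$$

**Part (a).** Condition on $W$, and apply (8) to $(\mu_W+A)/2$ with $N=\lceil\eta m^2\rceil$. By the birthday bound, two inputs have the same image with probability at least $1-\exp(-m(m-1)/(2N))$. This is close to one when $\eta$ is small. Since $A(H_x\triangle H_y)$ is the angle between $x$ and $y$ divided by $\pi$, the right side of (10) is at most $C\delta_N$ for such a pair. This proves (a).

**Upper bound in (b).** Let $t=(\log m/m^2)^{1/d}$. Partition $\mathbb S$ into $\Theta(t^{1-d})$ cells of diameter at most $t$ and area $\Theta(t^{d-1})$. Call a cell *double* if it contains at least two inputs, and choose one pair of inputs in each double cell.

Since $mt^{d-1}\to0$, a cell of $P$-mass $s$ is double with probability $\Theta(m^2s^2)$. By Cauchy–Schwarz, the expected number of double cells is at least $cm^2t^{d-1}=c(\log m)/t$. The indicators of these events are negatively associated, so Chernoff bounds apply [22]. With probability tending to one there are at least $c(\log m)/t$ pairs.

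For fixed $w$, the band $|w^\top x|\le2t$ meets $O(t^{2-d})$ cells. The expected number of double cells among them is $O(m^2t^d)=O(\log m)$. Apply a Chernoff bound and a union bound over a $t$-net of $\mathbb S$. With probability tending to one, no hemisphere separates more than $C\log m$ of the pairs. Averaging over the pairs, we find for every $\mu$ a pair that is separated with $\mu$-probability at most $Ct$. Now apply (10).

**Lower bound in (b).** Let $t_l$ be the distance from $x_l$ to $\{\pm x_{l'}:l'\ne l\}$. We first prove a pointwise form of the classical separation bounds for kernel matrices [23]:
$$
r^\top G_Ar\ge c\sum_lt_lr_l^2. \tag{11}
$$

Splitting $\Psi$ into its even and odd parts in $w$ gives
$$
r^\top G_Ar\ge\frac14\int\Big|\sum_lr_l\operatorname{sgn}(w^\top x_l)\,x_l\Big|^2dA(w).
$$
The operator with kernel $\operatorname{sgn}(w^\top x)$ multiplies spherical harmonics of odd degree $j$ by a number of modulus $\Theta(j^{-d/2})$ [24]. So every smooth odd $\phi:\mathbb S\to\mathbb R^d$ is the image of a function of $L^2$ norm at most $C\|\phi\|_{d/2}$, where $\|\cdot\|_s$ now denotes the $L^2$ Sobolev norm of order $s$. By Cauchy–Schwarz,
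$$
\sum_lr_l\,x_l^\top\phi(x_l)\le C\,\|\phi\|_{d/2}\,(r^\top G_Ar)^{1/2}. \tag{12}
$$

Let $\phi_l$ be an odd bump supported within distance $t_l/3$ of $\pm x_l$, with $\phi_l(x_l)=x_l$ and with derivatives of order $j\le d$ bounded by $Ct_l^{-j}$. The supports are disjoint. Hence, for $s=0$ and $s=d$,
$$
\Big\|\sum_la_l\phi_l\Big\|_s^2\le C\sum_la_l^2\,t_l^{d-1-2s}.
$$
By interpolation of Hilbert spaces, the same holds for $s=d/2$. Taking $\phi=\sum_lt_lr_l\phi_l$ in (12) proves (11).

Now let $t=m^{-2/d}$ and $\mathcal I=\{l:t_l\le t\}$. The number of pairs of inputs that are within distance $t$ up to sign has mean $O(m^2t^{d-1})=O(1/t)$. Its variance is $O(m^2t^{d-1}+m^3t^{2d-2})=O(1/t)$. By Chebyshev's inequality, $|\mathcal I|\le C/t$ with probability tending to one. If $\mathcal I$ is empty, take $\mu=A$, so that $G_\mu\succeq ctI$ by (11).

Otherwise, for each $l\in\mathcal I$ choose a unit vector orthogonal to $x_l$ and to no other input. This is almost surely possible. Perturb it slightly toward $x_l$ and toward $-x_l$. The two resulting weights have activation patterns that differ only at $x_l$. Their values of $\sum_{l'}r_{l'}\Psi(w,x_{l'})$ thus differ by $r_lx_l$, so the average of the two squared norms is at least $r_l^2/4$.

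Let $\nu$ be uniform on these $2|\mathcal I|$ weights. Then
$$
r^\top G_\nu r\ge\frac1{4|\mathcal I|}\sum_{l\in\mathcal I}r_l^2\ge ct\sum_{l\in\mathcal I}r_l^2 .
$$
Together with (11), this gives $G_\mu\succeq ctI$ for $\mu=(A+\nu)/2$. Finally, if the weights are sampled from $\mu$, then $G_{\mu_W}\to G_\mu$ as $n\to\infty$. This proves the lower bound. ∎
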